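\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}

\title{Existence of Adversarial Examples for Trained ReLU Networks via the Noise of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that ReLU networks of any constant depth and any width, trained by SGD with constant weight decay, are vulnerable to small $\ell^2$ perturbations. This holds for every initialization, every labeling, and every input distribution of large effective dimension $d$. With step size $\eta$, perturbations of norm $O(1/(\eta d))$, applied to inputs of norm about $\sqrt d$, make the output nearly independent of the input. For $\eta$ of order $1/d$ this is the optimal distance $\|x\|/\sqrt d$ known for random networks. The bound is tight up to a logarithmic factor, so $\eta\approx d^{-3/2}$ is the threshold below which SGD can keep a network robust.
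\end{abstract}

\section{Introduction}
Szegedy et al.~\cite{szegedy} found that tiny input perturbations change the predictions of trained networks. One route to a proof of this phenomenon replaces the trained network by a random one. For random fully connected networks of constant depth on $\reals^d$, adversarial examples exist at distance about $\|x\|/\sqrt d$ \cite{ds,bcgt,bbc,mw}. Daniely~\cite{daniely} treated random convolutional networks using isoperimetry on the special orthogonal group, and Daniely and Mehalel~\cite{dm} obtained the optimal distance for them with smooth activations. These proofs rely on the distribution of the weights, which training destroys. Whether deep networks remain vulnerable after training was asked by Bartlett et al.~\cite{bbc}. The answers known to us are confined to depth two or to specially structured data.

This paper gives an answer for every constant depth and for general data. We assume only that the inputs have comparable norms and that no direction carries more than about a $1/d$ fraction of their second moment. The labels are arbitrary, and the classes may be at distance $\Omega(\|x\|)$ from each other. All layers are trained, for as long as one likes, from any starting point. We show that at most times, a perturbation of relative size $O(1/(\eta d^{3/2}))$ sends almost all inputs to almost the same output. We also give a task on which SGD preserves robustness up to this radius, divided by a logarithm.

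The cause of the vulnerability is the sampling noise of SGD. A neuron survives weight decay only if it keeps receiving gradients, and each gradient leaves a copy of the current example in its weights. A suitable combination of the last $O(d)$ examples therefore correlates with almost all first layer neurons at once. Adding this combination to the input fixes the signs of these neurons and makes the first layer nearly linear. The input then matters only through $O(1)$ directions, which can be erased cheaply.

The result has limitations. The networks are fully connected and the constants are very large. At depth three or more we do not rule out that the common output is a near tie between the classes, in which case the attack removes the margin without necessarily changing the sign. At depth two we do obtain a confident change of sign, in both directions.

\subsection{Related Work}
For trained networks of depth two, adversarial examples were shown to exist for nearly orthogonal data \cite{vys}, nearly orthogonal clusters \cite{frei,li}, data in a low dimensional subspace \cite{melamed}, and lazy training \cite{wang}. Rabinovich and Weiss~\cite{rw} treat general deep architectures when the data lie in a low dimensional subspace. They use the part of the random initialization that training leaves untouched, and they assume a lower bound on the gradient with respect to the first layer's output along the attack. We need none of these three assumptions. Concentration of measure yields adversarial examples when the input distribution is isoperimetric \cite{gilmer,fawzi}, and the law of robustness \cite{bs} concerns models with few parameters. Our distributions need not be isoperimetric, and our networks may have any number of parameters.

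Our attack is related to the universal perturbations found experimentally in \cite{moosavi}, and to their constructions from large activations \cite{mopuri} and from singular vectors \cite{khrulkov}. The bias of weight decay toward low rank is well known (e.g.~\cite{galanti}). Step sizes of order $1/d$ are the standard scaling in high dimensional analyses of SGD (e.g.~\cite{bgj}). Lemma~\ref{lem:slow} is a dimension free counterpart of the descent property of nonsmooth SGD \cite{davis,bolte}, and its proof selects a scale as in coarse differentiation \cite{efw}. We also use the standard homogeneity identities for ReLU networks \cite{du}.

\section{Setting}

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\spec$ for the spectral norm. For a matrix or a vector $W$ and a set $S$, we obtain $W_S$ by zeroing the rows outside $S$. The ReLU $\sigma(z)=\max(z,0)$ acts coordinatewise, and $\sigma'(0)=0$. Averages over finite sets are denoted by $\avg$.

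\subsubsection*{Networks and Losses}
A {\em network of depth $L$} with weights $\theta=(W_1,\ldots,W_L)$ is the function
\[
f_\theta:\reals^n\to\reals^k,\qquad f_\theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)).
\]
The dimensions $n,k$ and the widths of the layers are arbitrary. For each label $y$, the loss $\ell(\cdot,y):\reals^k\to[0,\infty)$ is convex and $1$-Lipschitz, with $\ell(0,y)\le1$. Examples are the hinge loss, the logistic loss and, after scaling, the cross entropy. We denote by $g(\theta;x,y)$ the gradient of $\ell(f_\theta(x),y)$ as computed by backpropagation, with a fixed measurable choice of subgradients of $\ell$. For the hinge loss we choose $0$ at the kink.

\subsubsection*{Spread Distributions}
Let $d$ be a positive integer. A distribution $\cd$ of examples $(x,y)$ is {\em $d$-spread} if
\[
\E\, xx^\top\preceq I\qquad\text{and}\qquad d\le\|x\|^2\le2d\ \text{ almost surely.}
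\]
We will often use that the first condition implies $\E\|Wx\|^2\le\|W\|^2$ for every matrix $W$. Every distribution on a sphere, with second moment matrix $\Sigma$, becomes $d$-spread after scaling, with $d=\lfloor\tr\Sigma/\|\Sigma\|_\spec\rfloor$. Thus $d$ is the effective dimension of the data. Two examples are a uniform mixture of $\Theta(d)$ nearly orthogonal tight clusters, and the concentric spheres of \cite{gilmer}, with a constant coordinate appended to provide biases.

\subsubsection*{Trained Networks}
{\em SGD with step size $\eta$ and weight decay $\lambda$} draws i.i.d.\ examples $(x_s,y_s)\sim\cd$ and sets
\[
\theta_{s+1}=(1-\eta\lambda)\theta_s-\eta\cdot\mathrm{clip}\big(g(\theta_s;x_s,y_s)\big).
\]
Here $\mathrm{clip}$ rescales vectors of norm larger than $1/\sqrt\eta$ to this norm. Its only role is to allow an arbitrary $\theta_0$, and we will see that it is inactive after an initial phase. If $\cd$ is uniform on a training set, this is SGD with many passes over the data.

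\section{Main Results}
Our first result holds at every depth.

\begin{theorem}\label{thm:main}
For every $L\ge2$ and $\lambda,\delta\in(0,1)$ there is a constant $C$ for which the following holds. Train a network of depth $L$, of any widths and from any $\theta_0$, on a $d$-spread distribution $\cd$, with weight decay $\lambda$ and step size $\eta\le\frac1{Cd}$. Let $T\ge\frac C\eta\log(2+\|\theta_0\|)$, draw $t$ uniformly from $\{T+1,\ldots,2T\}$, and let $f=f_{\theta_t}$. Then w.p.\ at least $1-\delta$ there are a vector $u$ and an orthogonal projection $P$ such that $\tilde x=x-Px+u$ satisfies
\[
\Pr_{x\sim\cd}\left(\|\tilde x-x\|\le\frac{C}{\eta d}\ \text{ and }\ \|f(\tilde x)-f(u)\|\le\delta\right)\ge1-\delta .
\]
\end{theorem}

The vector $f(u)$ does not depend on $x$. So under attack the network does no better than a constant classifier, however accurate it is on clean inputs. We spell this out for two classes.

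\begin{corollary}\label{cor:acc}
Let $k=1$ and $y\in\{\pm1\}$, and let $\pi$ be the probability of the more common label. On the event of Theorem~\ref{thm:main}, with $x'$ ranging over the ball of radius $C/(\eta d)$ around $x$,
\begin{enumerate}
\item $\Pr_{\cd}\big(yf(x')>\delta\text{ for all }x'\big)\le\pi+\delta$.
\item $\Pr_{\cd}\big(y(f(x')-b)\ge0\text{ for all }x'\big)\le\pi+\delta$ for every threshold $b$ outside one interval of length $2\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $x'=\tilde x$. One of the labels has $yf(u)\le0$, which gives the first item. If $|b-f(u)|>\delta$ then one of the labels has $y(f(u)-b)<-\delta$, which gives the second.
\end{proof}

We make three comments on Theorem~\ref{thm:main}. First, for $\eta=\frac1{Cd}$ the perturbation has norm $O(1)=O(\|x\|/\sqrt d)$. This is optimal, since the trained network is $O(1)$-Lipschitz by Lemma~\ref{lem:norm}. The norm is $o(\|x\|)$ as long as $\eta\gg d^{-3/2}$. Second, the proof shows that the same $u$ and $P$ work for every $d$-spread test distribution, so the theorem is not restricted to training points. Third, such $u$ and $P$ can be found in randomized polynomial time from $W_1$ and $W_2$ alone (Lemma~\ref{lem:alg}).

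At depth two, a single vector moves almost all inputs into any class that the network predicts.

\begin{theorem}\label{thm:two}
Let $L=2$ and $k=1$. The constant $C$ in Theorem~\ref{thm:main} can be chosen so that w.p.\ at least $1-\delta$ the following holds. For each sign $y\in\{\pm1\}$ with $\Pr_x(yf(x)\ge\delta)\ge\delta$, there is a vector $u_y$ with $\|u_y\|\le\frac C{\eta d}$ and $\Pr_x\big(yf(x+u_y)\ge1\big)\ge1-\delta$.
\end{theorem}

Our last result shows that the radius $1/(\eta d)$ is tight up to a logarithmic factor.

\begin{theorem}\label{thm:tight}
For every $A\ge1$ there is $c>0$ for which the following holds. Let $d$ be a power of two, let $\eta<1/d$, and assume that
\[
R:=\min\left(\sqrt d,\ \frac1{\eta d\log(1/\eta)}\right)\ge\frac1c .
\]
There are a $d$-spread distribution with balanced labels in $\{\pm1\}$, and a depth two network with $\|\theta_0\|\le3$, such that SGD with the hinge loss and $\lambda=1/32$ satisfies the following w.p.\ at least $0.99$. For all $t\le A/\eta$, all $(x,y)$ in the support, and all $x'$ with $\|x'-x\|\le cR$, we have $yf_{\theta_t}(x')\ge1/2$.
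\end{theorem}

Since $A$ is arbitrary, Theorems~\ref{thm:main} and~\ref{thm:tight} apply to the same runs. The distribution, the initialization and the objective in Theorem~\ref{thm:tight} do not depend on $\eta$. The network classifies perfectly throughout, and the step size alone determines its robustness. In particular, no bound on the norm of the weights can imply Theorem~\ref{thm:main}.

\section{Freezing the First Layer}
Let $W$ be a matrix with rows $w_r$, and let $\epsilon\in(0,1)$. We call the row $w_r$ {\em frozen} by a vector $u$ if $|\inner{w_r,u}|\ge\|w_r\|/\epsilon$. We say that $u$ {\em $\epsilon$-freezes} $W$ if the set $S$ of rows that are not frozen has $\|W_S\|\le\epsilon$. A freezing vector gives an attack on every network that begins with $W$.

\begin{lemma}\label{lem:freeze}
Let $f(x)=\psi(V\sigma(Wx))$, where $\psi$ is $\Gamma$-Lipschitz and $\|V\|,\|W\|\le B$ for some $B\ge1$. Suppose that $u$ $\epsilon$-freezes $W$. Then there is an orthogonal projection $P$ of rank at most $\lceil\epsilon^{-2}\rceil$ such that every random vector $x$ with $\E xx^\top\preceq I$ satisfies
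\[
\E\|f(x-Px+u)-f(u)\|\le3\Gamma B^2\epsilon .
\]
\end{lemma}
\begin{proof}
Let $D$ be the diagonal matrix with entries $\sigma'(\inner{w_r,u})$, and let $U=VDW$. The singular values $s_1\ge s_2\ge\ldots$ of $U$ sum to at most $\|V\|\|W\|\le B^2$. Let $P$ project onto the top $j=\lceil\epsilon^{-2}\rceil$ right singular vectors of $U$, or onto all of them if there are fewer. Then
\[
\|U(I-P)\|^2=\sum_{i>j}s_i^2\le\frac{B^2}{j}\cdot B^2\le B^4\epsilon^2 .
\]
Put $z=W(I-P)x$ and write $\sigma(Wu+z)=\sigma(Wu)+Dz+e$. We have $\E z_r^2\le\|w_r\|^2$ and
\[
|e_r|\le|z_r|\cdot1\big[|z_r|\ge|\inner{w_r,u}|\big].
\]
So $\E|e_r|\le\|w_r\|$ for all rows, and $\E|e_r|\le\epsilon\|w_r\|$ for frozen rows. Let $v_r$ be the columns of $V$. By Cauchy--Schwarz,
\[
\E\|Ve\|\le\sum_r\|v_r\|\,\E|e_r|\le B\epsilon+B^2\epsilon .
\]
Also $\E\|VDz\|\le\|U(I-P)\|\le B^2\epsilon$. Adding the two bounds and applying $\psi$ proves the lemma.
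\end{proof}

The projection $P$ comes from one singular value decomposition. The next lemma shows that a freezing vector can be computed as well, at the price of a larger $\epsilon$.

\begin{lemma}\label{lem:alg}
Let $\|W\|\le B$ with $B\ge1$, and suppose that a vector of norm at most $R$ $\epsilon$-freezes $W$. Given $W,R,\epsilon$, one can sample in polynomial time a vector $u'$ with $\E\|u'\|^2\le R^2$ that $\epsilon^{1/4}$-freezes $W$ w.p.\ at least $1-6B^2\epsilon^{1/4}$.
\end{lemma}
\begin{proof}
Maximize the concave function $\sum_r\min(\epsilon^2w_r^\top Xw_r,\|w_r\|^2)$ over $X\succeq0$ with $\tr X\le R^2$, up to an additive error $\epsilon^2$. If $u$ is the freezing vector, then $uu^\top$ has value at least $\|W\|^2-\epsilon^2$. So for the computed $X$, the rows with $\epsilon^2w_r^\top Xw_r<\|w_r\|^2/2$ have total squared norm at most $4\epsilon^2$. Draw $u'\sim\mathcal N(0,X)$. Each of the other rows has $|\inner{w_r,u'}|<\epsilon^{-1/4}\|w_r\|$ w.p.\ at most $2\epsilon^{3/4}$. Hence the rows satisfying this inequality have expected total squared norm at most $6B^2\epsilon^{3/4}$, and Markov's inequality finishes the proof.
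\end{proof}

\section{Proof of Theorem \ref{thm:main}}
We write $\alpha=\eta d$ and $\rho=1-\eta\lambda$, and denote the weights at time $s$ by $W_l(s)$. Until Section~\ref{sec:tight}, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L,\lambda,\delta$. We begin by bounding the weights.

\begin{lemma}\label{lem:norm}
Let $B=2/\sqrt\lambda$. If $C$ is large enough, then for all $s\ge T/2$ and all $l$ we have $\|W_l(s)\|\le B$ and $\|g(\theta_s;x_s,y_s)\|^2=O(d)$, and step $s$ is not clipped.
\end{lemma}
\begin{proof}
Let $g_l$ be the block of $g$ corresponding to $W_l$, and let $\ell'$ be the subgradient of the loss at $f_\theta(x)$. Since $\sigma'(z)z=\sigma(z)$ and $\ell$ is convex,
\[
\inner{g_l,W_l}=\inner{\ell',f_\theta(x)}\ge\ell(f_\theta(x),y)-\ell(0,y)\ge-1 .
\]
Clipping multiplies $g$ by a number in $[0,1]$, and $\eta^2\|\mathrm{clip}(g)\|^2\le\eta$. Hence $\|W_l(s+1)\|^2\le\rho\|W_l(s)\|^2+3\eta$. It follows that $\|W_l(s)\|^2\le e^{-\eta\lambda s}\|\theta_0\|^2+3/\lambda$, which is at most $B^2$ for $s\ge T/2$. For such $s$ we get $\|g\|^2\le LB^{2L-2}\cdot2d\le1/\eta$.
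\end{proof}

The main step is Lemma~\ref{lem:key} below. It says that for every $\epsilon$ there is $C_0$ such that, if $C\ge C_0$ and $\alpha^2d\ge C_0$, then w.p.\ at least $1-\delta$ a vector of norm at most $C_0/\alpha$ $\epsilon$-freezes $W_1(t)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon=\delta^2/(6B^L)$ and the corresponding $C_0$. If $\alpha^2d<C_0$, then $\|x\|\le\sqrt{2C_0}/\alpha$, so $P=I$ and $u=0$ satisfy the theorem.

Otherwise let $u$ be the freezing vector. Apply Lemma~\ref{lem:freeze} with $W=W_1(t)$, $V=W_2(t)$ and $\Gamma=B^{L-2}$. It gives $\E\|f(\tilde x)-f(u)\|\le\delta^2/2$, and we also have $\E\|Px\|^2\le\lceil\epsilon^{-2}\rceil$. By Markov's inequality, w.p.\ at least $1-\delta$ over $x$ both $\|f(\tilde x)-f(u)\|\le\delta$ and $\|Px\|=O(1)$. Since $\alpha\le1$, in that case $\|\tilde x-x\|\le\|u\|+\|Px\|=O(1/\alpha)$.
\end{proof}

\section{Trained Networks Can Be Frozen}
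This section is devoted to the following lemma.

\begin{lemma}\label{lem:key}
For every $\epsilon\in(0,1)$ there is $C_0=C_0(L,\lambda,\delta,\epsilon)$ with the following property. In the setting of Theorem~\ref{thm:main}, if $C\ge C_0$ and $\alpha^2d\ge C_0$, then w.p.\ at least $1-\delta$ some vector of norm at most $C_0/\alpha$ $\epsilon$-freezes $W_1(t)$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:key}}
Fix an integer $M\ge2$, to be chosen later, and let $K=M2^{M^3}$. The constants in $O(\cdot)$ do not depend on $M$. We take $C_0$ so large that Lemma~\ref{lem:norm} applies and
\begin{equation}\label{eq:regime}
\eta Kd\le1/M,\qquad \eta T\ge M .
\end{equation}
All the times that appear below are at least $T-Kd\ge T/2$, so the weights are bounded and there is no clipping.

The proof rests on three lemmas. The first says that over a window of $O(d)$ steps, the weights move much less than weight decay alone would move them.

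\begin{lemma}\label{lem:slow}
There is a deterministic integer $N\in[d,Kd]$ such that $\E\|\theta_t-\theta_{t-N}\|^2=O\big((\eta N)^2/M\big)$.
\end{lemma}

From here on $\avg_s$ is the average over $s\in\{t-N,\ldots,t-1\}$. Let $W=W_1(t)$ have rows $w_r$, and let $V=W_2(t)$ have columns $v_r$. Let $\beta_s$ be the backpropagated gradient at step $s$ with respect to the vector $W_2(s)\sigma(W_1(s)x_s)$. Let $D_s$ be the diagonal matrix whose entries $D_{s,r}$ are the coordinates of $\sigma'(W_1(s)x_s)$. Then
\begin{equation}\label{eq:update}
W_1(s+1)=\rho W_1(s)-\eta c_sx_s^\top,\qquad c_s=D_sW_2(s)^\top\beta_s,
\end{equation}
and $\|\beta_s\|,\|c_s\|=O(1)$. Define
\[
Q=\avg_s c_s\beta_s^\top,\qquad\omega=\avg_s\|\theta_s-\theta_t\|,
\]
and let $q_r$ be the rows of $Q$. The second lemma says that every substantial set of neurons is visible in $Q$.

\begin{lemma}\label{lem:active}
W.p.\ at least $1-\delta/4$ we have $\omega=O(1/M)$, and every set $S$ of rows satisfies
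\[
\|W_S\|^2=O\big(\|Q_S\|^{1/2}+M^{-1/2}\big).
\]
\end{lemma}

The third lemma says that weighted averages of the recent vectors $c_s$ can be produced by short inputs. Let $\xi$ be a standard Gaussian vector of the same dimension as $\beta_s$, independent of $t$ and of the examples.

\begin{lemma}\label{lem:steer}
For $t-N\le s<t$, let $\gamma_s\in\reals$ be a function of $t$, $\xi$ and the examples up to and including step $s$, with $\E[\gamma_s^2\mid t]=O(1)$. Then there is a random vector $u$ with
\[
\E\|u\|=O\big(e^{K}/\alpha\big)\qquad\text{and}\qquad\E\big\|Wu-\avg_s\gamma_sc_s\big\|=O\big(e^{2K}(\alpha^2d)^{-1/4}\big).
\]
\end{lemma}

Let us deduce Lemma~\ref{lem:key}. Apply Lemma~\ref{lem:steer} with $\gamma_s=\inner{\beta_s,\xi}$, so that $\avg_s\gamma_sc_s=Q\xi$. If $C_0$ is large enough in terms of $M$, then w.p.\ at least $1-\delta/2$ we have $\|u\|=O(e^K/\alpha)$ and $\|Wu-Q\xi\|\le M^{-3}$. Every row with $|\inner{w_r,u}|<\|w_r\|/M^2$ belongs to one of the following sets.
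\begin{itemize}
\item The set $S_1$ of rows with $\|q_r\|\le\|w_r\|/M$. Here $\|Q_{S_1}\|\le B/M$, so Lemma~\ref{lem:active} gives $\|W_{S_1}\|^2=O(M^{-1/2})$ w.p.\ at least $1-\delta/4$.
\item The set $S_2$ of rows outside $S_1$ with $|\inner{q_r,\xi}|<2\|w_r\|/M^2$. Given $W$ and $Q$, each row is in $S_2$ w.p.\ at most $2/M$. So $\|W_{S_2}\|^2=O(1/M)$ w.p.\ at least $1-\delta/4$.
\item The set $S_3$ of rows with $|\inner{w_r,u}-\inner{q_r,\xi}|>\|w_r\|/M^2$. Here $\|W_{S_3}\|^2\le M^4\|Wu-Q\xi\|^2\le M^{-2}$.
\end{itemize}
Choose $M$ so that the three bounds sum to at most $\epsilon^2$. Then w.p.\ at least $1-\delta$ the vector $M^2u/\epsilon$ $\epsilon$-freezes $W$, and its norm is at most $C_0/\alpha$ for large enough $C_0$. We turn to the proofs of the three lemmas.

\subsubsection{Proof of Lemma \ref{lem:slow}}
Let
\[
J(\theta)=\E_\cd\,\ell(f_\theta(x),y)+\frac\lambda2\|\theta\|^2,\qquad\bar g(\theta)=\E_\cd\,g(\theta;x,y)+\lambda\theta .
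\]
For smooth $J$ the lemma would follow from the usual descent inequality. Our $J$ is not smooth, so we look for a time scale at which a first order expansion holds along the trajectory.

\paragraph{Basic bounds.}
We only consider weights with $\|W_l\|\le B$ for all $l$. For these, $J(\theta)=O(1)$ and $\|\bar g(\theta)\|=O(1)$. Indeed, the first block of $g$ is $cx^\top$ as in \eqref{eq:update}, and $\E xx^\top\preceq I$ gives $\|\E\,cx^\top\|^2\le\E\|c\|^2=O(1)$. The other blocks have norm $O(\|W_1x\|)$, whose mean is $O(1)$. The increment $\theta_{s+1}-\theta_s$ is $-\eta\bar g(\theta_s)$ plus a martingale difference with second moment $O(\eta^2d)$. Therefore, for all $s\ge T/2$ and $\tau\ge0$,
\begin{equation}\label{eq:speed}
\E\|\theta_{s+\tau}-\theta_s\|^2=O\big(\eta^2\max(\tau,d)^2\big).
\end{equation}
We also use the following consequence of the uniformity of $t$. If $0\le\E Y_s\le Y$ for all the relevant times $s$, then
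\begin{equation}\label{eq:shift}
|\E Y_{t+\tau}-\E Y_t|\le Y|\tau|/T .
\end{equation}

\paragraph{A first order expansion.}
Let $h_0=x$ and $z_l=W_lh_{l-1}$. Let $h_l=\sigma(z_l)$ for $0<l<L$, and $h_L=\ell(z_L,y)$. Let $\Phi(\theta)$ be the function $(x,y)\mapsto(z_1,h_1,\ldots,z_L,h_L)$, viewed as a point in the Hilbert space of vector valued $L^2(\cd)$ functions. Induction on $l$ shows that $\|\Phi(\theta)\|=O(1)$ and that $\Phi$ is $O(1)$-Lipschitz. We claim that any three points $\theta^-,\theta,\theta^+$ satisfy
\begin{equation}\label{eq:taylor}
\big|J(\theta^-)-J(\theta)-\inner{\bar g(\theta),\theta^--\theta}\big|
=O\Big(\|\Phi(\theta^+)-2\Phi(\theta)+\Phi(\theta^-)\|+\|\theta^--\theta\|^2\Big).
\end{equation}
Let $D^{(l)}$ be the derivative of $h_l$ with respect to $z_l$ that backpropagation uses at $\theta$, and define
\[
e_l^\pm=h_l^\pm-h_l-D^{(l)}(z_l^\pm-z_l).
\]
Since $\sigma$ and $\ell$ are convex, $e_l^+$ and $e_l^-$ are coordinatewise nonnegative. Hence
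\[
\|e_l^-\|\le\|e_l^++e_l^-\|\le\|h_l^+-2h_l+h_l^-\|+\|z_l^+-2z_l+z_l^-\| .
\]
Moreover,
\[
z_l^--z_l=(W_l^--W_l)h_{l-1}+W_l(h_{l-1}^--h_{l-1})+(W_l^--W_l)(h_{l-1}^--h_{l-1}),
\]
and the last term has expected norm $O(\|\theta^--\theta\|^2)$. Expand $h_L^--h_L$ using these identities, layer by layer. The terms other than the $e_l^-$ and the second order terms sum to $\inner{g(\theta;x,y),\theta^--\theta}$, and each error term is multiplied by a matrix of spectral norm $O(1)$. Taking expectations and adding the quadratic regularizer gives \eqref{eq:taylor}.

\paragraph{Choosing the scale.}
Write $\Phi_s=\Phi(\theta_s)$. For $d\le\tau\le Kd$ let
\[
A_1(\tau)=\frac{\E\|\Phi_t-\Phi_{t-\tau}\|^2}{(\eta\tau)^2},\qquad
A_2(\tau)=\frac{\E\|\Phi_{t+\tau}-2\Phi_t+\Phi_{t-\tau}\|^2}{(\eta\tau)^2}.
\]
By \eqref{eq:speed}, $A_1(\tau)=O(1)$. Apply the parallelogram law to $\Phi_{t+\tau}-\Phi_t$ and $\Phi_t-\Phi_{t-\tau}$, and use \eqref{eq:shift}. For $2\tau\le Kd$ this gives
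\[
A_2(\tau)=4A_1(\tau)-4A_1(2\tau)+O(\tau/T).
\]
Telescoping, $\sum_{j=0}^{M^3-1}A_2(i2^jd)=O(1)$ for each $1\le i\le M$. Summing over $i$, we find $j<M^3$ such that $m=2^jd$ satisfies
\begin{equation}\label{eq:scale}
A_2(im)=O(M^{-2})\qquad\text{for all }1\le i\le M .
\end{equation}
We take $N=Mm$.

\paragraph{Conclusion.}
For $0\le\tau\le N$ let
\[
G(\tau)=\E\inner{\bar g(\theta_t),\theta_t-\theta_{t-\tau}},\qquad F(\tau)=\E\|\theta_t-\theta_{t-\tau}\|^2 .
\]
Apply \eqref{eq:taylor} to $\theta_{t-im},\theta_t,\theta_{t+im}$. By \eqref{eq:shift}, $|\E J(\theta_t)-\E J(\theta_{t-im})|=O(N/T)$. Together with \eqref{eq:scale}, \eqref{eq:speed} and \eqref{eq:regime}, this yields
\[
|G(im)|=O\left(\frac NT+\frac{\eta N}M+(\eta N)^2\right)=O(\eta m).
\]
Every $\tau\le N$ is within $m$ of some $im$, and then $|G(\tau)-G(im)|=O(\eta m)$ by \eqref{eq:speed}. So $|G(\tau)|=O(\eta m)$ for all $\tau\le N$. Conditioning on $t$ and on the examples before step $t$,
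\[
\E\|\theta_{t+1}-\theta_{t-\tau}\|^2=F(\tau)-2\eta G(\tau)+O(\eta^2d)=F(\tau)+O(\eta^2m).
\]
For $\tau<N$, \eqref{eq:shift} shows that the left side is $F(\tau+1)+O(\eta^2N^2/T)$, and $N^2/T\le m$ by \eqref{eq:regime}. Summing over $\tau$ gives $F(N)=O(\eta^2mN)=O((\eta N)^2/M)$. \qed

\subsubsection{Proof of Lemma \ref{lem:active}}
Let $W^\circ=W_1(t-N)$ and $\nu=\|\theta_t-\theta_{t-N}\|/(\eta N)$. Lemma~\ref{lem:slow} gives $\E\nu^2=O(1/M)$. By \eqref{eq:speed} and \eqref{eq:regime}, $\E\omega=O(\eta N)=O(1/M)$. Given $t$, the examples in the window are independent of $W^\circ$, so $\E\avg_s\|W^\circ x_s\|^2\le B^2$. Hence, w.p.\ at least $1-\delta/4$,
\[
\nu=O(M^{-1/2}),\qquad\omega=O(1/M),\qquad\avg_s\|W^\circ x_s\|^2=O(1).
\]
Assume these bounds, and let $S$ be any set of rows. Summing \eqref{eq:update} over the window gives
\[
\lambda\avg_sW_1(s)=-\frac{W-W^\circ}{\eta N}-\avg_sc_sx_s^\top .
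\]
Take the inner product with $W^\circ_S$. Since $\|W-W^\circ\|\le\nu$, the left side becomes $\lambda\|W_S\|^2+O(\omega+\nu)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mass}
\|W_S\|^2=O\Big(M^{-1/2}+\big(\avg_s\|(c_s)_S\|^2\big)^{1/2}\Big).
\end{equation}
The entries of $D_s$ are $0$ or $1$, so $\|(c_s)_S\|^2=\inner{(c_s)_S,W_2(s)^\top\beta_s}$. Replacing $W_2(s)$ by $V$ and averaging,
\[
\avg_s\|(c_s)_S\|^2=\sum_{r\in S}\inner{q_r,v_r}+O(\omega)\le B\|Q_S\|+O(1/M).
\]
Substituting this in \eqref{eq:mass} proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:steer}}
We build $u$ alongside the training. At each step we adjust its inner product with the current example, so that the current update contributes the desired multiple of $c_s$. We also center the adjustments, so that their effect through the earlier weights averages out.

Condition on $t$. Let $\cf_s$ be generated by $\xi$ and the examples before step $s$, so that $x_s$ is independent of $\cf_s$. Put $a_s=-\rho^{-(t-1-s)}\gamma_s$. By \eqref{eq:regime} we have $\rho^N\ge1/2$, so $\E a_s^2=O(1)$. Let $H=(\alpha^2d)^{1/4}$. Starting from $u_{t-N}=0$, define
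\[
b_s=a_s-\inner{x_s,u_s},\qquad
p_s=b_s1[|b_s|\le H]\frac{x_s}{\|x_s\|^2},\qquad
\bar p_s=\E[p_s\mid\cf_s],\qquad
u_{s+1}=u_s+p_s-\bar p_s,
\]
and let $u=u_t/(\eta N)$.

The sequence $u_s$ is a martingale, and $\|x_s\|^2\ge d$. Thus
\[
\E\|u_{s+1}\|^2\le\E\|u_s\|^2+\frac{\E b_s^2}{d},\qquad\E b_s^2\le2\E a_s^2+2\E\|u_s\|^2 .
\]
As $N\le Kd$, both $\E\|u_s\|^2$ and $\E b_s^2$ are $O(e^{2K})$. Since $\eta N\ge\alpha$, we get $\E\|u\|=O(e^K/\alpha)$.

By construction,
\[
\inner{x_s,u_{s+1}}=a_s-e_s,\qquad\text{where}\quad e_s=b_s1[|b_s|>H]+\inner{x_s,\bar p_s}.
\]
For every unit vector $v$ we have $|\inner{\bar p_s,v}|\le\frac Hd\E|\inner{x_s,v}|\le\frac Hd$. So $\|\bar p_s\|\le H/d$, and
\[
\E|e_s|\le\frac{\E b_s^2}H+\frac Hd .
\]
By \eqref{eq:update},
\[
W_1(s+1)u_{s+1}=\rho W_1(s)u_s+\rho W_1(s)(p_s-\bar p_s)-\eta(a_s-e_s)c_s .
\]
Unrolling this recursion and dividing by $\eta N$ gives
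\[
Wu=\avg_s\gamma_sc_s+\avg_s\rho^{t-1-s}e_sc_s+\frac1{\eta N}\sum_{s=t-N}^{t-1}\rho^{t-s}W_1(s)(p_s-\bar p_s).
\]
The terms of the last sum are martingale differences, and each has second moment at most $\E\|W_1(s)p_s\|^2\le(H/d)^2B^2$. Therefore
\[
\E\big\|Wu-\avg_s\gamma_sc_s\big\|=O\left(\frac{e^{2K}}H+\frac Hd+\frac H{\eta d\sqrt N}\right).
\]
Both $d$ and $\eta d\sqrt N$ are at least $\alpha\sqrt d=H^2$, so the right side is $O(e^{2K}/H)$. \qed

\section{Networks of Depth Two}

\subsection{Proof of Theorem \ref{thm:two}}
Let $y$ be a sign with $\Pr_x(yf(x)\ge\delta)\ge\delta$. It suffices to find $u'$ with $\|u'\|=O(1/\alpha)$ and $yf(u')=\Omega(1)$. Indeed, by homogeneity $yf(x+\tau u')\ge\tau yf(u')-B\|Wx\|$ for $\tau>0$, and $\|Wx\|\le B/\sqrt\delta$ w.p.\ at least $1-\delta$. So $u_y=\tau u'$ works for some $\tau=O(1)$. If $\alpha^2d$ is bounded by a constant, we can take for $u'$ any input in the support with $yf(u')\ge\delta$. We may therefore assume that $\alpha^2d$ is as large as needed.

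Now $\beta_s\in[-1,1]$ and $v_r$ are scalars. Let $\pi_r=\avg_s|\beta_s|D_{s,r}\in[0,1]$. The vector $\avg_s\sign(\beta_s)c_s$ is within distance $\omega$ of $(\pi_rv_r)_r$. Apply Lemma~\ref{lem:steer} with $\gamma_s=\sign(\beta_s)$. If $\alpha^2d$ is large in terms of $M$, then w.p.\ at least $1-\delta$ the conclusion of Lemma~\ref{lem:active} holds and
\begin{equation}\label{eq:two}
\|u\|=O(e^K/\alpha),\qquad\|Wu-(\pi_rv_r)_r\|=O(1/M).
\end{equation}
This event does not depend on $y$.

Let $S=\{r:yv_r>0\}$ and $Z=\sum_{r\in S}\pi_rv_r^2$. The assumption on $y$ gives
\[
\delta^2\le\E_x\sum_{r\in S}|v_r|\sigma(\inner{w_r,x})\le B\|W_S\| .
\]
By Lemma~\ref{lem:active}, $\|Q_S\|=\Omega(1)$ once $M$ is large. The vector $Q$ is within distance $\omega$ of $(v_r\avg_s\beta_s^2D_{s,r})_r$, and $\avg_s\beta_s^2D_{s,r}\le\pi_r\le1$. So $\|Q_S\|\le\sqrt Z+\omega$, and hence $Z=\Omega(1)$ once $M$ is large. By \eqref{eq:two},
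\[
yf(yu)=y\sum_rv_r\sigma(y\pi_rv_r)+O(1/M)=Z+O(1/M).
\]
Fixing $M$ large enough in terms of $\lambda$ and $\delta$, the vector $u'=yu$ is as required. \qed

\subsection{Proof of Theorem \ref{thm:tight}}\label{sec:tight}
In this proof the implicit constants depend only on $A$, and all times are at most $A/\eta$. Let $\Delta=\alpha\log(1/\eta)+d^{-1/2}$. Then $\alpha\le\Delta\le2/R\le2c$, so we may assume that $\Delta$ is small.

\paragraph{The construction.}
Split the coordinates of $\reals^d$ into halves $I_{+1}$ and $I_{-1}$. The examples are indexed by pairs $j=(i,\pm)$. Example $j$ has input $x_j=\pm\sqrt d\,e_i$, where $e_i$ is the standard basis vector, and label $y$ if $i\in I_y$. The uniform distribution on these $2d$ examples is $d$-spread.

Each label $y$ has $d$ neurons. Neuron $r$ has a sign pattern $\chi_r\in\{\pm1\}^{I_y}$, and the patterns are the rows of a Hadamard matrix of order $d/2$ together with their negatives. Write $r\sim j$ if $j=(i,\chi_r(i))$ for some $i\in I_y$. Each neuron is related to $d/2$ examples, and each example to $d/2$ neurons. The weights are given by positive numbers $a_r$ and $z_{rj}$, for $r\sim j$:
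\[
v_r=\frac{ya_r}{\sqrt{d/2}},\qquad w_r=\frac1{d\sqrt{d/2}}\sum_{j\sim r}z_{rj}x_j .
\]
The margin of example $j$ is then $\mu_j=yf(x_j)=\avg_{r\sim j}a_rz_{rj}$. We start from $z_{rj}=z_*:=2^{1/4}$ and $a_r=1/z_*$. Thus all margins are $1$, $\|\theta_0\|^2=4\sqrt2$, and $\|W_1(0)\|_\spec=O(d^{-1/2})$.

Say that $j$ {\em fires} at a step if it is drawn and $\mu_j<1$. An unclipped step multiplies all the parameters by $\rho$. If $j$ fires, it also adds $\eta z_{rj}$ to $a_r$ and $\alpha a_r$ to $z_{rj}$, for every $r\sim j$. So the form of the network is preserved and the two labels evolve separately. We fix one label. For each of its examples define a vector, indexed by its neurons,
\[
\zeta_j(t)=\rho^tz_*\one+\alpha\sum_{s<t:\ j\text{ fires at }s}\rho^{t-1-s}a(s).
\]
For $r\sim j$, its $r$'th entry is $z_{rj}(t)$.

\paragraph{The weights are bounded.}
By Chernoff's bound and a union bound, w.p.\ at least $0.99$ every one of the $2d$ examples is drawn between $\frac\tau{4d}-O(\log\frac1\eta)$ and $\frac\tau d+O(\log\frac1\eta)$ times in every interval of $\tau$ steps. The rest of the proof is deterministic on this event. A nonnegative nondecreasing sequence $\phi$ is a nonnegative combination of indicators of final intervals, so
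\begin{equation}\label{eq:visits}
\alpha\sum_{s<t:\ j\text{ fires at }s}\phi(s)\le\eta\sum_{s<t}\phi(s)+O(\Delta)\phi(t).
\end{equation}
Let $\phi(t)$ be the largest entry of $a$ and of the $\zeta_j$ up to time $t$. Until the first clipped step, $\phi(t)\le2+\eta\sum_{s<t}\phi(s)+O(\Delta)\phi(t)$, so $\phi(t)=O(1)$ by Gr\"onwall's inequality. The squared norm of the gradient is then $O(d)\le1/\eta$, so no step is clipped. Also $a_r(t)\ge\rho^t/z_*=\Omega(1)$.

\paragraph{The neurons stay alike.}
Let $\|\cdot\|_*$ be the root mean square over the neurons. Let $b_j$ be the mean entry of $\zeta_j$, and let $b=(\avg_jb_j^2)^{1/2}$. Let $\psi(t)$ be the largest $\|\cdot\|_*$-distance of $a(s)$ from the multiples of $\one$, over $s\le t$, and put $\Psi(t)=\Delta+\eta\sum_{s<t}\psi(s)$. By \eqref{eq:visits},
\[
\|\zeta_j(t)-b_j(t)\one\|_*=O(\Psi(t)).
\]
The quantity $a_r^2-\frac12\avg_{j\sim r}z_{rj}^2$ is initially $0$. Each step multiplies it by $\rho^2$ and adds either $0$ or $\eta^2z_{rj}^2-\eta\alpha a_r^2$. So it is always $O(\alpha)$. Furthermore,
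\[
\avg_{j\sim r}b_j^2-b^2=\frac1d\sum_{i\in I_y}\chi_r(i)\big(b_{(i,+)}^2-b_{(i,-)}^2\big),
\]
which has root mean square $O(d^{-1/2})$ over $r$, by the orthogonality of the Hadamard matrix. These three facts show that $a_r^2-b^2/2$ has root mean square $O(\Psi(t))$. Since $a_r=\Omega(1)$, we get $\|a-\frac b{\sqrt2}\one\|_*=O(\Psi(t))$. Hence $\psi(t)=O(\Psi(t))$, and Gr\"onwall's inequality gives $\Psi(t)=O(\Delta)$. Consequently, for every $j$ and at all times,
\begin{equation}\label{eq:alike}
\|\zeta_j-b_j\one\|_*=O(\Delta),\qquad\mu_j=\frac{bb_j}{\sqrt2}+O(\Delta),\qquad\avg_{r\sim j}a_r^2=\frac{b^2}2+O(\Delta).
\end{equation}
In particular, $\avg_j\mu_j\le b^2/\sqrt2+O(\Delta)$.

\paragraph{The margins stay near one.}
As long as all margins are at least $1/2$, the last two estimates give $\avg_{r\sim j}a_r^2\ge1/3$. Each step then takes $\mu_j$ to at least $\rho^2\mu_j$, and to at least $\rho^2\mu_j+\alpha/4$ if $j$ fires. Over $\tau$ consecutive steps with $\mu_j<1$, the margin therefore loses at most $2\eta\lambda\tau=\eta\tau/16$, and gains at least
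\[
\frac\alpha4\left(\frac\tau{4d}-O\Big(\log\frac1\eta\Big)\right)=\frac{\eta\tau}{16}-O(\Delta).
\]
By induction on time, $\mu_j\ge1-O(\Delta)$ always. It follows that $b\ge z_*-O(\Delta)$.

By \eqref{eq:alike}, example $j$ can now fire only when $b_j\le z_*+O(\Delta)$. A firing increases $b_j$ by $O(\alpha)$, and the other steps decrease it. So $b_j\le z_*+O(\Delta)$ always, and the same holds for $b$. The lower bound on $\mu_j$ then gives $b_j\ge z_*-O(\Delta)$. Thus $\|\zeta_j-z_*\one\|_*=O(\Delta)$ for all $j$. Summing over both labels, $\|W_1(t)-W_1(0)\|=O(\Delta)$, and so $\|W_1(t)\|_\spec=O(\Delta)$.

Since $\|W_2(t)\|=O(1)$, the network is $O(1/R)$-Lipschitz, and all its margins are at least $1-O(1/R)$. This proves the theorem for small enough $c$. \qed

\end{document}
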